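# The Optimal Cost per Sample of Variance-Reduced Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the number of component gradients needed per sample when many samples are drawn from a strongly log-concave finite sum. Suppose that the potential on $\mathbb R^d$ is $m$-strongly convex and has $N$ components, each $L/N$-smooth, and put $\kappa=L/m$. We construct a biased recursive gradient estimator that yields $M$ samples, jointly within total variation $\varepsilon$ of independent exact samples, using
$$d^{o(1)}\cdot\tilde O\big(N+\kappa\sqrt{Nd}+M(\kappa^2+\kappa\sqrt d)\big)$$
queries. The dependence on $\varepsilon$ is polylogarithmic. The cost per sample improves on both the $N+\kappa\sqrt{Nd}$ of variance-reduced proximal samplers and the $\kappa^2d$ of a fixed control variate.

Conversely, once $d$ is at least polylogarithmic, every algorithm needs $\tilde\Omega(N+M\min\{N,\kappa^2+\kappa\sqrt d\})$ queries, whatever it stores or precomputes. Thus, up to subpolynomial factors, a sample can cost less than a pass over the data exactly when $N$ exceeds $\kappa^2+\kappa\sqrt d$. The upper bound rests on a new concentration inequality for Gram matrices of Lipschitz maps.

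## 1 Introduction

Bayesian computation requires samples from a posterior $\pi\propto e^{-f}$, where $f=\sum_{i=1}^Nf_i$ has one term for each observation. The basic gradient method for this task is the unadjusted Langevin algorithm (ULA),
$$x_{k+1}=x_k-h\nabla f(x_k)+\sqrt{2h}\,\xi_k,\qquad \xi_k\sim\mathcal N(0,I_d).\tag{1}$$
It is also unadjusted Hamiltonian Monte Carlo (HMC) with one leapfrog step. Every iteration reads all $N$ components.

Variance reduction lowers this cost by reusing old gradients [2, 3, 4]. Hu, Huang and Huang [1] analyzed HMC with the unbiased estimators SVRG and SAGA and the biased estimators SARAH and SARGE. Their framework, the MSEB property, controls the mean squared error and the bias of the estimator. They later found the optimal dependence on $N$, $d$ and $\varepsilon$ for approximating a path of the underdamped diffusion [5].

For total variation accuracy, Lee, Shen and Tian [6] obtained $\tilde O(N+\kappa\sqrt{Nd}+\kappa d)$ queries with convex components. Chen, Chewi, Daskalakis and Rakhlin [7] improved this to $\tilde O(N+\kappa\sqrt{Nd})$.

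Each of these guarantees spends at least one pass over the data on one sample. Inference uses many samples, so the relevant cost is that of each further sample in a long run. A control variate fixed at the mode [8] makes this cost independent of $N$. However, its variance under $\pi$ can be of order $\sigma^2=L^2d/m$. The stochastic gradient bound $\tilde O(\kappa\sqrt d+\sigma^2/m)$ of [7] then amounts to $\kappa^2d$ queries per sample. With full gradients, in contrast, $d^{o(1)}$ evaluations suffice for bounded $\kappa$ [9, 10].

Existing lower bounds do not say whether subsampling must pay a power of $d$. They concern path approximation [5], chains with restricted control variates [11], minibatch Metropolis–Hastings [12], or oracles that add fresh noise [13]. In particular, Johndrow, Pillai and Smith [11] point to extensive preprocessing as a way around their result.

We answer the question under the assumptions of [1]. Table 1 compares the results. Our contributions are as follows.

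1. We give a sampler whose cost per sample is $\kappa^2+\kappa\sqrt d$, up to logarithms and a factor $d^{o(1)}$. Its one-time setup costs the same as one sample in [7], up to such factors.
2. We prove a matching lower bound for all adaptive randomized algorithms. It holds in total variation and in 2-Wasserstein distance.
3. We show that the linear relations among the component gradients are nearly the same at all typical points (Lemmas 4 and 5). They can therefore be learned once and reused for every sample. This needs no assumption beyond Lipschitz gradients.

| Method | Reference | Metric | Queries for $M$ samples |
|---|---|---|---|
| SVRG-HMC, SAGA-HMC | [1] | $W_2$ | $M(N\kappa^2+\kappa^2d^{1/2}/\varepsilon+N^{2/3}\kappa^{4/3}d^{1/3}/\varepsilon^{2/3})$ |
| SARAH-HMC, SARGE-HMC | [1] | $W_2$ | $M(N+N^{1/2}\kappa^2d^{1/2}/\varepsilon)$ |
| Proximal samplers | [6, 7] | TV | $M(N+\kappa\sqrt{Nd})$ |
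| Algorithm 2 | Theorem 1 | TV | $d^{o(1)}\big(N+\kappa\sqrt{Nd}+M(\kappa^2+\kappa\sqrt d)\big)$ |
| Lower bound | Theorem 2 | TV or $W_2$ | $N+M\min\{N,\kappa^2+\kappa\sqrt d\}$ |

*Table 1: Gradient complexity without logarithmic factors. The first three rows are one-sample bounds multiplied by $M$.*

Several ingredients have precedents.

- Reducing the injected noise to offset gradient noise appears in [14, 15]. Mean estimators with Gaussian error are central to [9], and high-accuracy simulation of diffusion paths is developed in [20].
- Our recursion arranges SARAH [16] on the binary tree used in private counting [17] and private optimization [18].
- Lemma 3 uses the auxiliary variables of Poisson minibatching [19].
- The regression step in Lemma 5 follows the analysis of kernel quadrature [21].
- The lower bound uses the standard comparison between a random model and a planted one [24].

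## 2 Preliminary

We use the following assumptions. The first three are those of [1], and the fourth relaxes their normalization that the minimizer is zero.

**Assumption 1 (Finite sum).** $f=\sum_{i=1}^Nf_i$ on $\mathbb R^d$.

**Assumption 2 (Smoothness).** Each $\nabla f_i$ is $L/N$-Lipschitz. The components need not be convex.

**Assumption 3 (Strong convexity).** The sum $f$ is $m$-strongly convex.

**Assumption 4 (Initial point).** $f(0)-\min f\le d$.

We rescale so that $m=1$ and $L=\kappa$. Put $g_i=N\nabla f_i$. Then each $g_i$ is $\kappa$-Lipschitz and $\nabla f=\frac1N\sum_ig_i$. Define
$$\Lambda=\kappa^2+\kappa\sqrt d,\qquad A_d=\min_{p\in\{2,3,\dots\}}d^{1/p}(2p^3)^p .$$
As $d\to\infty$, we have $A_d=\exp(O(\sqrt{\log d\log\log d}))=d^{o(1)}$.

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or tensor and the operator norm of a matrix. The letters $c,C$ denote absolute constants. The notation $\tilde O$ hides a fixed power of $\ell=\log(2NMd\kappa/\varepsilon)$.

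**Query model.** A query $(i,x)$ returns $\nabla f_i(x)$. In the lower bound it also returns $f_i(x)$. We count the expected number of queries, including preprocessing. Other computation and memory are free.

**Weak samplers.** An algorithm with outputs $X_1,\dots,X_M$ is a *weak sampler* if the following holds for every $f$ satisfying Assumptions 1–4. The outputs can be coupled with independent $Y_1,\dots,Y_M\sim\pi$ so that, with probability at least $3/4$, we have $\|X_j-Y_j\|\le1$ for more than half of the indices $j$.

Joint total variation error at most $1/4$ implies this property. By Markov's inequality, so do independent outputs that each have total variation error at most $1/8$, or $W_2$ error at most $1/3$.

**Regular families.** A family $(v_1,\dots,v_n)$ of random vectors in $\mathbb R^d$ is *regular* if it is an $L^2$ limit of families $(v_1'(\xi),\dots,v_n'(\xi))$. Here $\xi$ is a standard Gaussian vector of any finite dimension and each $v_i'$ is 1-Lipschitz. The members of the family may be strongly dependent.

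## 3 A Variance-Reduced Framework with Optimal Cost per Sample

We reproduce the law of the chain (1) with a very small step size. The error of our gradient estimator is a Gaussian process with known covariance, and it supplies part of the noise in (1).

Let $h=2^{-J}$. An *epoch* consists of the steps $0\le k<2^J$. For $k>0$, let $2^{j(k)}$ be the largest power of two dividing $k$, and set $y_k=x_{k-2^{j(k)}}$. Set $j(0)=J$ and $y_0=0$. We call $j(k)$ the *level* of step $k$. Define
$$\tau_j=2^jh,\qquad \sigma_j^2=\frac1{(J+1)\tau_j},\qquad I_k=\{k,\dots,k+2^{j(k)}-1\},\qquad \mathsf C=\sum_k\sigma_{j(k)}^2\mathbf 1_{I_k}\mathbf 1_{I_k}^\top .$$
An epoch has at most $1/\tau_j$ steps of level $j$, and their intervals $I_k$ are disjoint. Hence $\|\mathsf C\|\le\sum_{j=0}^J\sigma_j^22^j=1/h$, and the covariance in line 1 below is positive definite.

> **Algorithm 1: One epoch.** Input: $x_0$ and the stored vector $\nabla f(0)$.
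>
> 1. Draw $(e_k)_{k<2^J}\sim\mathcal N\big(0,(2hI-h^2\mathsf C)\otimes I_d\big)$.
> 2. For $k=0,\dots,2^J-1$:
>    - Draw $D_k$ approximately from $\mathcal N\big(\nabla f(x_k)-\nabla f(y_k),\,\sigma_{j(k)}^2I_d\big)$.
>    - Set $\tilde\nabla_k=\tilde\nabla_{k-2^{j(k)}}+D_k$ if $k>0$, and $\tilde\nabla_0=\nabla f(0)+D_0$.
>    - Set $x_{k+1}=x_k-h\tilde\nabla_k+e_k$.
> 3. Return $x_{2^J}$.

The draw of $D_k$ uses the routine $\mathsf{Gauss}$ of Lemma 3. Suppose that vectors $V_1,\dots,V_N$ satisfy
$$\max_i\|V_i\|\le\rho,\qquad \frac1N\sum_iV_iV_i^\top\preceq s^2I .\tag{2}$$
The routine samples $\mathcal N(\frac1N\sum_iV_i,I)$ to accuracy $\delta$, and reads $\tilde O(\rho+s^2)$ of the vectors on average. This average can be far below one, which makes a small step size affordable.

At a step of level $j$, put
$$v_i=\frac{g_i(x_k)-g_i(y_k)}{3\kappa}.\tag{3}$$
There are two ways to draw $D_k$.

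**Plain draw.** Set $D_k=\sigma_j\,\mathsf{Gauss}\big((3\kappa v_i/\sigma_j)_i\big)$, with $\rho=s=\kappa\|x_k-y_k\|/\sigma_j$. Condition (2) always holds.

**Learned draw.** The level has landmark indices $i_1,\dots,i_b$ and coefficient vectors $c_1,\dots,c_N\in\mathbb R^b$, with average $\bar c$. Query the landmarks and set
$$r_i=v_i-\sum_{t=1}^b(c_i)_tv_{i_t},\qquad D_k=3\kappa\sum_{t=1}^b\bar c_tv_{i_t}+\sigma_j\,\mathsf{Gauss}\big((3\kappa r_i/\sigma_j)_i\big).\tag{4}$$
A residual $r_i$ is computed only when the routine reads it. The values of $\rho$ and $s$ are given in (6).

> **Algorithm 2: Drawing $M$ samples.** Put $\lambda=\Lambda/\kappa^2$, and call level $j$ *coarse* if $\tau_jd\ge\lambda$. The parameters $h,T,R,\delta$ are fixed in Appendix A.
>
> 1. Compute $\nabla f(0)$. Make $R$ independent runs of $T+1$ epochs from the origin, using plain draws.
> 2. For each coarse level $j$, evaluate the whole family (3) at the first step of level $j$ in the last epoch of each run. From these $R$ families, compute landmarks and coefficients by Lemma 5 with $a^2=\tau_jd$.
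> 3. Start a new run from the origin, and perform $T$ epochs with plain draws.
> 4. Continue this run for $MT$ epochs, using learned draws at coarse levels and plain draws elsewhere. Output the state after every $T$ of these epochs.

**Theorem 1.** *Let $f$ satisfy Assumptions 1–4, and let $M\ge1$ and $0<\varepsilon\le1/4$. The outputs of Algorithm 2 satisfy*
$$\mathrm{TV}\big(\mathrm{Law}(X_1,\dots,X_M),\pi^{\otimes M}\big)\le\varepsilon .$$
*In expectation, lines 1–3 use $\tilde O(A_d^2(N+\kappa\sqrt{Nd}))$ queries, and line 4 uses $\tilde O(A_dM\Lambda)$ queries.*

**Remark 1.** Like SARAH, the estimator is biased given the past, because it inherits the error of an earlier estimate. Its mean squared error even grows as $h\to0$. Nevertheless, the iterates have almost exactly the law of the full gradient chain. Small bias and small mean squared error, the two quantities controlled in [1], are therefore not necessary for accurate sampling.

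**Remark 2.** With plain draws alone, our bound for an epoch is $\tilde O(\min\{\kappa^2d,\kappa\sqrt{Nd}\})$. The gain comes from regression across components. Roughly, $b$ landmarks reduce the top eigenvalue of the second moment of the $v_i$ from $\tau_jd$ to $1+\tau_jd/b$.

The difficulty is to show that coefficients fitted at a few points remain valid at new points, which lie at distance of order $\sqrt d$. Matrix concentration based on Poincaré inequalities [22, 23] needs both a row and a column variance bound. Lipschitz continuity gives a dimension-free bound on only one of them. Lemma 4 works without the other.

### 3.1 Lower Bound and Optimality

**Theorem 2.** *Let $\kappa\ge3$ and $\ell_0=\log(2NMd\kappa)$, and suppose that $d\ge C\ell_0^{24}$. For every weak sampler there is a smooth $f$ satisfying Assumptions 1–4 on which the expected number of queries is at least*
$$c\left(N+\frac{M\min\{N,\Lambda\}}{\ell_0^{26}}\right).$$

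**Remark 3.** The hard potentials satisfy $I\preceq\nabla^2f\preceq3I$, and for $\kappa=3$ their components are convex. Theorem 2 covers every estimator, integrator and batch size. When $N\le\Lambda$, each sample requires a full pass over the data, up to logarithms.

In the two corollaries, $d\to\infty$, the quantities $N,M,\kappa,1/\varepsilon$ are at most polynomial in $d$, and $\varepsilon\le1/4$. Let $Q^*$ be the optimal worst-case expected number of queries for joint total variation error $\varepsilon$.

**Corollary 1 (Optimal complexity).** *Let $\kappa\ge3$. Suppose that $N\ge\kappa^2d$, or that $N\ge\Lambda$ and $M\ge\sqrt N$. Then*
$$Q^*=\big(N+M(\kappa^2+\kappa\sqrt d)\big)\,d^{\pm o(1)} .$$

**Corollary 2 (Bounded condition number).** *Fix $\kappa\ge3$ and restrict to $C^2$ potentials. If $M\ge N$, then $Q^*/M=\min\{N,\sqrt d\}\,d^{\pm o(1)}$.*

## 4 Conclusion

We have determined, up to subpolynomial factors, the long-run cost of a sample whenever that cost is below one pass over the data. It is $\kappa^2+\kappa\sqrt d$, and a biased estimator attains it.

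The results concern query complexity. Our sampler takes a number of steps polynomial in $1/\varepsilon$, and we have not optimized its arithmetic cost. Three questions are not settled here:

- whether the setup term $\kappa\sqrt{Nd}$ can be removed;
- the exact dependence on $\kappa$ when $N<\Lambda$;
- the gain available when all components are convex.

## Appendix A. Proof of Main Theory

Throughout the appendices, $0<\delta\le1/2$ and $\iota=\log(2Nd/\delta)$.

**Lemma 1.** *Suppose that each $D_k$ in Algorithm 1 has exactly its stated Gaussian law, given everything drawn before it. Then the iterates follow (1), with independent standard Gaussians $\xi_k$ that are independent of everything drawn before the epoch.*

*Proof.* The vectors $z_k=(D_k-\nabla f(x_k)+\nabla f(y_k))/\sigma_{j(k)}$ are independent standard Gaussians. They are also independent of $(e_k)$ and of the past.

Unrolling the recursion clears the nonzero binary digits of $k$ one at a time. The indices visited are exactly those $a$ with $k\in I_a$. The gradients telescope, so
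$$\tilde\nabla_k=\nabla f(x_k)+\zeta_k,\qquad \zeta_k=\sum_{a:\,k\in I_a}\sigma_{j(a)}z_a .$$
The process $(\zeta_k)$ has covariance $\mathsf C\otimes I_d$. Hence $(e_k-h\zeta_k)_k$ is centered Gaussian with covariance $2hI$. ∎

### Proof of Theorem 1

**Parameters.** Let $h$ be the largest power of two not exceeding $\varepsilon^2/(16Md\kappa^2)$. Let $R=\lceil CA_d^2\iota\rceil$, as in Lemma 5. Let $S=(R(T+1)+(M+1)T)/h$ be the total number of steps. Choose $T$ and $\delta$ so that
$$\delta+4e^{-T}\sqrt{d/h}\le\eta:=\frac{\varepsilon}{8NS^2}.\tag{5}$$
Since $A_d\le256\sqrt d$, this is possible with $T,\iota=O(\ell)$. In a learned draw at level $j$, use
$$\rho^2=CA_d\iota^2\kappa^2\tau_jd/\sigma_j^2,\qquad s^2=CA_d\iota\kappa^2\lambda/\sigma_j^2 .\tag{6}$$

**Accuracy.** Consider the ideal algorithm in which every $D_k$ has exactly its Gaussian law. By Lemma 1, its $R+1$ runs are independent ULA chains, and the last run is independent of the landmarks. By Lemma 2(c), we may treat all runs as stationary after their first $T$ epochs, at a total variation cost of $(R+1)\eta$.

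For a stationary chain, the law of the family (3) depends only on the level $j$. The family is regular by Lemma 2(a), because $2\sqrt2\le3$. It satisfies $\mathbb E\|v_i\|^2\le\tau_jd$ by Lemma 2(b). Line 2 of Algorithm 2 supplies $R$ independent copies of it. Lemma 5 therefore shows that (2), with the values (6), fails at any given learned draw with probability at most $\delta$.

Whenever (2) holds, Lemma 3 shows that the implemented draw is within $\delta$ of the ideal draw. For (4), we use here that
$$3\kappa\Big(\sum_t\bar c_tv_{i_t}+\frac1N\sum_ir_i\Big)=\nabla f(x_k)-\nabla f(y_k).$$
Couple the two algorithms one draw at a time. They disagree with probability at most $2S\delta+(R+1)\eta\le3S\eta$.

By Lemma 2(c), the ideal outputs are jointly within $M\eta$ of $\pi_h^{\otimes M}$, where $\pi_h$ is the stationary law of (1). By Lemma 2(d) and Pinsker's inequality,
$$\mathrm{TV}(\pi_h^{\otimes M},\pi^{\otimes M})\le\sqrt{4Mhd\kappa^2}\le\varepsilon/2 .$$
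The total error is at most $4S\eta+\varepsilon/2\le\varepsilon$.

**Cost.** We never repeat a query within a draw, so a draw costs at most $2N$. Averaging the cost over the ideal trajectory instead of the actual one therefore changes it by at most $2NS\cdot3S\eta\le1$.

For a plain draw at level $j$, Lemma 2(b) gives
$$\mathbb E\rho^2=\tilde O(\kappa^2\tau_j^2d).\tag{7}$$
Since $\min\{N,\rho+\rho^2\}\le2\rho\sqrt N$, its expected cost is $\tilde O(\tau_j\kappa\sqrt{Nd})$. There are $J+1=O(\ell)$ levels, with at most $1/\tau_j$ steps at level $j$. A plain epoch thus costs $\tilde O(\kappa\sqrt{Nd})$. Line 2 costs at most $2NR(J+1)$. This proves the bound for lines 1–3.

Now consider line 4. If level $j$ is not coarse, then $\kappa^2\tau_jd<\Lambda$. By (7), a draw costs
$$\tilde O(\kappa\tau_j\sqrt d+\kappa^2\tau_j^2d)=\tilde O(\tau_j\Lambda).$$
If level $j$ is coarse, the landmarks cost $2b=\tilde O(\tau_jd/\lambda)$, and $d/\lambda\le\kappa\sqrt d$. By (6), the routine costs
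$$\tilde O(\rho+s^2)=\tilde O\big(\sqrt{A_d}\,\tau_j\kappa\sqrt d+A_d\tau_j\Lambda\big).$$
An epoch of line 4 therefore costs $\tilde O(A_d\Lambda)$, and there are $MT$ such epochs. ∎

### Proof of Theorem 2

Let $Q$ be the worst-case expected number of queries of a weak sampler.

**Step 1: The instance.** Let $q=\lceil C_1\ell_0\rceil$, $p=q^2$ and $\theta=p^3$. We choose $C_1$ large, then $c_0$ small, and then the constant in $d\ge C\ell_0^{24}$ large. In particular, $c_0\sqrt d\ge p^6$. Define
$$n=\min\Big\{N,\max\big\{\lfloor\kappa^2\rfloor,\lfloor c_0\kappa\sqrt d/p^6\rfloor\big\}\Big\},\qquad \beta=\frac{c_0\sqrt d}{p^3}\min\Big\{1,\frac\kappa{\sqrt n}\Big\}.$$
Then $n\ge c\min\{N,\Lambda\}/p^6$. There are two cases.

- In *Case I*, $n\le\kappa^2$. Then $\beta=c_0\sqrt d/p^3\ge\theta$.
- In *Case II*, $n>\kappa^2$. Then $\beta/\sqrt n=c_0\kappa\sqrt d/(p^3n)\ge\theta$.

Let $\Xi_1,\dots,\Xi_n$ be independent standard Gaussian tensors in $(\mathbb R^{d+1})^{\otimes p}$, and let $\Xi=n^{-1/2}\sum_r\Xi_r$. Put
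$$u(x)=\frac{(\sqrt d,\,2x)}{\sqrt{d+4\|x\|^2}},\qquad H_r(x)=\langle\Xi_r,u(x)^{\otimes p}\rangle,\qquad H(x)=\langle\Xi,u(x)^{\otimes p}\rangle .$$
Split the $N$ indices into $n$ groups of sizes $N_r\ge N/(2n)$. For $i$ in group $r$, set
$$f_i(x)=\frac{\|x\|^2}N+\frac{\beta H_r(x)}{\sqrt n\,N_r},\qquad\text{so that}\qquad f(x)=\|x\|^2+\beta H(x).$$

We check the assumptions. The supremum of $|\langle\Xi_r,u_1\otimes\dots\otimes u_p\rangle|$ over unit vectors is at most twice its maximum over a $1/(2p)$-net in each factor. The product net has at most $(5p)^{p(d+1)}$ points. The supremum is therefore at most $Cp\sqrt d$, except with probability $e^{-d}$. The same holds for $\Xi$.

Also, $\|Du\|\le2/\sqrt d$ and $\|D^2u\|\le C/d$. Thus, with probability at least $0.99$, every $F\in\{H,H_1,\dots,H_n\}$ satisfies
$$|F|\le Cp\sqrt d,\qquad \|\nabla F\|\le Cp^2,\qquad \|\nabla^2F\|\le Cp^3/\sqrt d\tag{8}$$
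everywhere. For small $c_0$, this gives $I\preceq\nabla^2f\preceq3I$, $\|N\nabla^2f_i-2I\|\le\kappa/3$ and $f(0)-\min f\le d$. So (8) implies Assumptions 1–4.

**Step 2: Properties of the outputs.** Let $\gamma=\mathcal N(0,I/2)$. For independent $x,x'\sim\gamma$, the overlap $\langle u(x),u(x')\rangle$ concentrates at $1/3$. Its absolute value exceeds $2/5$ with probability at most $Ce^{-cd}$.

Write $\pi(dx)=Z^{-1}w(x)\gamma(dx)$, where $w=e^{-\beta H-\beta^2/2}$. Then $\mathbb EZ=1$ and
$$\mathbb EZ^2=\iint e^{\beta^2\langle u(x),u(x')\rangle^p}\,\gamma(dx)\gamma(dx')\le e^{\beta^22^{-p}}+Ce^{\beta^2-cd}\le1+\tfrac1{400}.$$
Hence $Z\ge1/2$ with probability at least $0.99$. On this event, $\pi\le2w\gamma$.

For fixed $x$, weighting the law of the tensors by $w(x)$ gives $H(x)\sim\mathcal N(-\beta,1)$ and $H_r(x)\sim\mathcal N(-\beta/\sqrt n,1)$. Let $Y,Y'$ be independent samples from $\pi$, given the tensors. It follows that
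$$\begin{aligned}
\mathbb P\big(Z\ge\tfrac12,\ H(Y)>-\tfrac34\beta\big)&\le2e^{-\theta^2/32}&&\text{in Case I},\\
\mathbb P\big(Z\ge\tfrac12,\ H_r(Y)>-\tfrac34\theta\big)&\le2e^{-\theta^2/32}&&\text{in Case II},\\
\mathbb P\big(Z\ge\tfrac12,\ |\langle u(Y),u(Y')\rangle|>\tfrac25\big)&\le4Ce^{\beta^2-cd}&&\text{in both cases}.
\end{aligned}$$
Summed over $M$ samples, all their pairs and all groups, these bounds total at most $0.01$. Under (8), moving the points by at most one changes $H$ and $H_r$ by at most $\theta/4$. It changes overlaps by at most $4/\sqrt d$.

Stop the algorithm, with arbitrary outputs, if it tries to exceed $\bar Q=10Q$ queries. Under (8), this happens with probability at most $0.1$. By the weak sampler property, the following event $\mathcal E$ has probability at least $0.6$. There is a set $\mathcal J$ of more than $M/2$ indices such that:

- $|\langle u(X_j),u(X_k)\rangle|\le1/2$ for all distinct $j,k\in\mathcal J$;
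- in Case I, $H(X_j)\le-\beta/2$ for all $j\in\mathcal J$;
- in Case II, $H_r(X_j)\le-\theta/2$ for all $j\in\mathcal J$ and all $r$.

Put $u_j=u(X_j)$. On $\mathcal E$, for $t\in\{q,p\}$, the Gram matrix of $(u_j^{\otimes t})_{j\in\mathcal J}$ has norm at most $1+M2^{-q}\le2$. Equivalently,
$$\sum_{j\in\mathcal J}\langle z,u_j^{\otimes t}\rangle^2\le2\|z\|^2\qquad\text{for every tensor }z.\tag{9}$$

**Step 3: What the queries reveal.** We strengthen the oracle. A query to group $r$ at $x$ now reveals the projection of $\Xi_r$ onto
$$\sum_{s=1}^pu(x)^{\otimes(s-1)}\otimes\mathbb R^{d+1}\otimes u(x)^{\otimes(p-s)} .$$
This projection determines $H_r(x)$ and $\nabla H_r(x)$. The subspace has dimension at most $p(d+1)$.

Let $W_r$ be the sum of the subspaces revealed for group $r$. Let $\hat\Xi_r$ be the projection of $\Xi_r$ onto $W_r$, and put $\hat\Xi=n^{-1/2}\sum_r\hat\Xi_r$. Each query adds to one $W_r$ an orthogonal subspace determined by the past. Given the past, the newly revealed projection is a standard Gaussian in that subspace. These increments are martingale differences, so
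$$\mathbb E\sum_r\|\hat\Xi_r\|^2\le p(d+1)\bar Q,\qquad \mathbb E\|\hat\Xi\|^2\le p(d+1)\bar Q/n .\tag{10}$$

Given the transcript and the algorithm's randomness, the tensors $\Xi_r-\hat\Xi_r$ are independent standard Gaussians in $W_r^\perp$. Hence, with probability at least $1-2(n+1)Me^{-\theta^2/32}\ge0.99$, for all $j$ and $r$,
$$|H(X_j)-\langle\hat\Xi,u_j^{\otimes p}\rangle|\le\theta/4,\qquad |H_r(X_j)-\langle\hat\Xi_r,u_j^{\otimes p}\rangle|\le\theta/4 .\tag{11}$$

**Step 4: Case I.** If $\mathcal E$ and (11) hold, then $\langle\hat\Xi,u_j^{\otimes p}\rangle\le-\beta/4$ for all $j\in\mathcal J$. By (9), $\|\hat\Xi\|^2\ge M\beta^2/64$. This happens with probability at least $1/2$. Comparing with (10) gives $\bar Q\ge cMn/p^7$.

**Step 5: Case II.** Suppose that $\bar Q<Mn/16$. By (10) and Markov's inequality, there is an outcome on which $\mathcal E$ and (11) hold and $\sum_r\|\hat\Xi_r\|^2\le100p(d+1)Mn$. Fix such an outcome.

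Some group $r$ received fewer than $M/16$ queries. Let $U\subset E=(\mathbb R^{d+1})^{\otimes q}$ be the span of $u(x)^{\otimes q}$ over its query points, and let $P_U$ be the orthogonal projection onto $U$. Summing (9) over an orthonormal basis of $U$ gives
$$\sum_{j\in\mathcal J}\|P_Uu_j^{\otimes q}\|^2\le2\dim U<M/8 .$$
So some $j\in\mathcal J$ satisfies $\alpha:=\|P_Uu_j^{\otimes q}\|^2\le1/4$.

Arrange the $p=q^2$ tensor factors in $q$ blocks of length $q$. Then
$$W_r\subset\sum_{s=1}^qU^{\otimes(s-1)}\otimes E\otimes U^{\otimes(q-s)} .$$
Write $E=U\oplus U^\perp$. The projection of $u_j^{\otimes p}$ onto the right side has squared norm
$$\alpha^q+q(1-\alpha)\alpha^{q-1}\le(q+1)4^{1-q}.$$
Therefore, for large $C_1$,
$$\langle\hat\Xi_r,u_j^{\otimes p}\rangle^2\le100p(d+1)Mn(q+1)4^{1-q}\le1 .$$
By (11), $H_r(X_j)\ge-1-\theta/4>-\theta/2$, which contradicts $\mathcal E$. Hence $\bar Q\ge Mn/16$.

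In both cases $Q\ge cM\min\{N,\Lambda\}/p^{13}$, and $p^{13}=O(\ell_0^{26})$.

**Step 6: The term $N$.** Take $f_i(x)=\|x\|^2/N$. Choose one component uniformly at random and subtract from it $2\varsigma\sqrt d$ times the first coordinate of $x$, where $\varsigma$ is a uniform sign. Assumptions 1–4 hold, and the first coordinate under $\pi$ has law $\mathcal N(\varsigma\sqrt d,1/2)$.

Stop the algorithm at $10Q$ queries. The majority sign of the first coordinates of its outputs equals $\varsigma$ with probability at least $0.6$. The special component is found with probability at most $10Q/N$, and otherwise the transcript is independent of $\varsigma$. Thus $0.6\le\frac12+5Q/N$, so $Q\ge N/50$. ∎

## Appendix B. Technical Lemmas

**Lemma 2.** *Let $h\le1/(4\kappa^2)$. The chain (1) has a stationary law $\pi_h$, and the following hold.*

*(a) The states of the stationary chain are, jointly, $L^2$ limits of $\sqrt2$-Lipschitz functions of finitely many standard Gaussians.*

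*(b) The stationary chain satisfies $\mathbb E\|x_k\|^2\le8d$ and $\mathbb E\|x_{k+r}-x_k\|^2\le6rhd$. The chain started at the origin satisfies $\mathbb E\|x_k\|^2\le8d$ and $\mathbb E\|x_{k+r}-x_k\|^2\le Crhd\log(k+2)$.*

*(c) If $\mathbb E\|x_0\|^2\le8d$, then $\mathbb E\,\mathrm{TV}(\mathrm{Law}(x_k\mid x_0),\pi_h)\le4e^{-hk}\sqrt{d/h}$.*

*(d) $\mathrm{KL}(\pi_h\|\pi)\le8hd\kappa^2$.*

*Proof.* The map $\Phi(x)=x-h\nabla f(x)$ is $(1-h)$-Lipschitz. Starting at the origin at time $-n$ and letting $n\to\infty$ gives the stationary chain as an $L^2$ limit. As a function of the noise, each state has squared Lipschitz constant at most $2h\sum_{t\ge0}(1-h)^{2t}\le2$. This proves (a).

Let $x^*$ be the minimizer of $f$. Assumption 4 gives $\|x^*\|^2\le2d$, and
$$\mathbb E\|x_{k+1}-x^*\|^2\le(1-h)\mathbb E\|x_k-x^*\|^2+2hd .$$
So both chains satisfy $\mathbb E\|x_k-x^*\|^2\le2d$ and $\mathbb E\|x_k\|^2\le8d$.

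Convexity and smoothness give $\|\Phi(x)-z\|^2\le\|x-z\|^2+2h(f(z)-f(\Phi(x)))$. For any $z$ determined by time $t$, it follows that
$$\mathbb E\|x_{t+1}-z\|^2\le\mathbb E\|x_t-z\|^2+2h\big(\mathbb Ef(z)-\mathbb Ef(\Phi(x_t))+d\big).\tag{12}$$
Smoothness also gives $\mathbb Ef(x_{t+1})\le\mathbb Ef(\Phi(x_t))+d$. Put $F_k=\mathbb Ef(x_k)-\min f$. Summing (12) over $r$ steps with $z=x_k$ yields
$$\mathbb E\|x_{k+r}-x_k\|^2\le2rh(F_k+d),\qquad \frac1r\sum_{t=1}^rF_{k+t}\le F_k+2d .\tag{13}$$
In the stationary case, (12) with $z=x^*$ gives $F_k\le2d$.

For the chain from the origin, fix $k\ge1$ and let $\bar F_r$ be the average of $F_{k-r+1},\dots,F_k$. By (13), for $r<k$,
$$(r+1)\bar F_{r+1}=r\bar F_r+F_{k-r}\ge(r+1)\bar F_r-2d .$$
Hence $F_k=\bar F_1\le\bar F_k+2d\log k\le3d+2d\log k$. The first inequality in (13) now proves (b).

For (c), use the same noise for the chain and for a stationary copy $(x_k')$ during the first $k-1$ steps. The last transitions are Gaussian with covariance $2hI$. Their means differ by at most $(1-h)^k\|x_0-x_0'\|$, and $\mathbb E\|x_0-x_0'\|\le2\sqrt{8d}$. The bound follows.

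For (d), Vempala and Wibisono [25] prove the following for a $\kappa$-smooth target with log-Sobolev constant one and $h\le1/(4\kappa^2)$:
$$\mathrm{KL}(\mathrm{Law}(x_k)\|\pi)\le e^{-hk}\,\mathrm{KL}(\mathrm{Law}(x_0)\|\pi)+8hd\kappa^2 .$$
Take $x_0\sim\pi$, let $k\to\infty$, and use lower semicontinuity. ∎

**Lemma 3.** *There is a routine $\mathsf{Gauss}$, with parameters $\rho,s,\delta$, that reads on average at most $C(\rho+s^2)\iota^2$ of the vectors $V_1,\dots,V_N$, whatever their values. If (2) holds, its output is within total variation $\delta$ of $\mathcal N(\bar V,I)$, where $\bar V=\frac1N\sum_iV_i$.*

*Proof.* If $\rho=0$, output a standard Gaussian. If $\rho\ge N$, read all the vectors. Assume now that $0<\rho<N$. Condition (2) is used only for accuracy.

*Centering.* If $\rho\le1$, let $\hat\mu=0$. Otherwise let $\hat\mu$ be the average of $b_0=\lceil\rho+s^2\rceil$ vectors drawn uniformly and independently. With probability at least $1-\delta/3$,
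$$\max_i|\langle V_i,\bar V-\hat\mu\rangle|\le C\rho\iota .\tag{14}$$
For $\rho\le1$ this is immediate. Otherwise, for a uniform index $I$, the variable $\langle V_i,V_I\rangle$ is bounded by $\rho^2$ and has variance at most $\rho^2s^2$. Bernstein's inequality and a union bound give the deviation $C(\rho s\sqrt{\iota/b_0}+\rho^2\iota/b_0)\le C\rho\iota$.

Fix $\hat\mu$ satisfying (14). It suffices to sample $u$ from $\nu=\mathcal N(\bar V-\hat\mu,I)$ and output $u+\hat\mu$.

*Clipping.* Let $B=C_2(\rho+s^2)\iota$, with $C_2$ large. Choose a $C^2$ function $\chi$ with $\chi(t)=t$ for $|t|\le B/4$, and with $|\chi|\le B/2$, $0\le\chi'\le1$ and $|\chi''|\le8/B$. Put $\chi_i(u)=\chi(\langle V_i,u\rangle)$ and
$$\tilde\nu(u)\propto\exp\Big(-\tfrac12\|u+\hat\mu\|^2+\tfrac1N\textstyle\sum_i\chi_i(u)\Big).$$
The potential of $\tilde\nu$ has Hessian at least $(1-8s^2/B)I\succeq I/2$. For any law $\mu$, the log-Sobolev and Talagrand inequalities [26] therefore give
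$$\mathrm{KL}(\mu\|\tilde\nu)\le\mathbb E_\mu\|\nabla\log(\mu/\tilde\nu)\|^2,\qquad W_2^2(\mu,\tilde\nu)\le4\,\mathrm{KL}(\mu\|\tilde\nu).$$
We have $\nabla\log(\nu/\tilde\nu)=\frac1N\sum_i(1-\chi'(\langle V_i,u\rangle))V_i$. By (14) and the Gaussian tail bound,
$$\mathrm{KL}(\nu\|\tilde\nu)\le\rho^2\max_i\nu\big(|\langle V_i,u\rangle|>B/4\big)\le\delta^2/9 .$$
The log-Sobolev inequality also gives $\mathrm{KL}(\mathcal N(0,I)\|\tilde\nu)\le4\rho^2$.

*Gibbs sampling.* Given $u$, draw independent counts $n_i\sim\mathrm{Poi}((B+\chi_i(u))/N)$, and call their joint law $P_u$. They are obtained by thinning a $\mathrm{Poi}(3B/2)$ number of uniform indices.

If $u\sim\tilde\nu$, the factors $e^{\chi_i/N}$ cancel in the joint density. The conditional density of $u$ given the counts is thus proportional to
$$e^{-\|u+\hat\mu\|^2/2}\prod_i(B+\chi_i(u))^{n_i}.$$
It involves only vectors that have been read. One sweep draws the counts and then draws a new $u$ from this density.

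Since $\mathrm{KL}(\mathrm{Poi}(a)\|\mathrm{Poi}(a'))\le(a-a')^2/a'$, we have
$$\mathrm{KL}(P_u\|P_{u'})\le\frac2{BN}\sum_i\langle V_i,u-u'\rangle^2\le\frac{2s^2}B\|u-u'\|^2 .$$
Let $\mu'$ be the law after one sweep from $\mu$. Apply data processing, and then joint convexity along an optimal coupling of $\mu$ and $\tilde\nu$. This gives
$$\mathrm{KL}(\mu'\|\tilde\nu)\le\frac{2s^2}BW_2^2(\mu,\tilde\nu)\le\frac12\mathrm{KL}(\mu\|\tilde\nu).$$
From $\mathcal N(0,I)$, the divergence falls below $\delta^2/9$ after $C\iota$ sweeps. Pinsker's inequality proves the accuracy claim. The expected number of reads is $O(B\iota)$. ∎

**Lemma 4 (Gram matrices of Lipschitz maps).** *Let $(v_1,\dots,v_n)$ be a regular family in $\mathbb R^d$, and let $q_i\ge0$ satisfy $\sum_iq_i\le1$. Let $G$ be the matrix with columns $\sqrt{q_i}\,v_i$, and let $\Gamma=\mathbb EG^\top G$. For every $z\ge0$,*
$$\mathbb P\Big(G^\top G\preceq(\sqrt{A_d}+z)^2(\Gamma+I)\Big)\ge1-e^{-z^2/2}.$$

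*Proof.* By approximation, we may assume that $G=G(\xi)$ is a smooth function of a finite-dimensional standard Gaussian, with bounded derivatives. Since every $v_i$ is 1-Lipschitz,
$$\sum_a(\partial_aG)(\partial_aG)^\top\preceq I_d,\qquad \|\partial_eG\|_F\le1\quad\text{for all unit vectors }e.\tag{15}$$

*Step 1: Normalization.* The Gaussian Poincaré inequality gives $\mathbb E\|G-\mathbb EG\|_F^2\le d$. Thus $\Gamma$ is the sum of two positive semidefinite matrices, one of rank at most $d$ and one of trace at most $d$. Hence $\operatorname{tr}(\Gamma(\Gamma+I)^{-1})\le2d$.

Replace $G$ by $G(\Gamma+I)^{-1/2}$, which preserves (15), and put $K=G^\top G$. Now
$$\mathbb EK\preceq I,\qquad \operatorname{tr}\mathbb EK\le2d .$$
The function $\|G\|$ is 1-Lipschitz. By Gaussian concentration, it suffices to prove $\mathbb E\|K\|\le A_d$.

For $0<t\le1$, define $K_t(y)=\mathbb EK(y+\sqrt t\,\xi)$. In Steps 2 and 3, we fix $t$ and $y$, and evaluate $G$ and its derivatives at $y+\sqrt t\,\xi$.

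*Step 2: Linear test vectors.* We claim that, for all fixed vectors $w_a\in\mathbb R^n$,
$$\mathbb E\Big\|G\sum_a\xi_aw_a\Big\|^2\le2\sum_aw_a^\top(K_t+2tI)w_a .\tag{16}$$
Both (15) and (16) are invariant under rotations of $\xi$. By a singular value decomposition, we may assume that $w_a=\alpha_a\hat w_a$, where the $\hat w_a$ with $\alpha_a\ne0$ are orthonormal. The sums below run over these indices.

Integrating by parts twice gives
$$\mathbb E\Big\|\sum_a\big(\xi_aGw_a-\sqrt t\,\partial_aG\,w_a\big)\Big\|^2=\sum_aw_a^\top K_tw_a+t\,\mathbb E\sum_{a,b}\langle\partial_aG\,w_b,\partial_bG\,w_a\rangle .$$
By Cauchy–Schwarz and the second part of (15), the last sum equals
$$\sum_{a,b}\langle\alpha_a\partial_aG\,\hat w_b,\ \alpha_b\partial_bG\,\hat w_a\rangle\le\sum_a\alpha_a^2\sum_b\|\partial_aG\,\hat w_b\|^2\le\sum_a\alpha_a^2 .$$
The first part of (15) gives $\|\sum_a\partial_aG\,w_a\|^2\le\sum_a\alpha_a^2$. Together with $\|x+x'\|^2\le2\|x\|^2+2\|x'\|^2$, these bounds prove (16).

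*Step 3: Two derivative bounds.* Use an orthonormal eigenbasis $(e_k)$ of $K_t(y)$, with eigenvalues $\lambda_k$. Put $S_{kl}=\sum_a(\partial_aK_t)_{kl}^2$. Integration by parts gives
$$\sqrt t\sum_ae_k^\top(\partial_aK_t)w_a=\mathbb E\Big\langle Ge_k,\ G\sum_a\xi_aw_a\Big\rangle .$$
Choose $w_a=(K_t+2tI)^{-1}(\partial_aK_t)e_k$. Cauchy–Schwarz and (16) then yield
$$\sum_l\frac{S_{kl}}{\lambda_l+2t}\le\frac{2\lambda_k}t .\tag{17}$$

Next, $\partial_aK_t=\omega_a+\omega_a^\top$, where $\omega_a=\mathbb EG^\top\partial_aG$. Put $P_{kl}=\sum_a(\omega_a)_{kl}^2$. By Jensen's inequality and (15),
$$S_{kl}\le2P_{kl}+2P_{lk},\qquad \sum_lP_{kl}\le\mathbb E\sum_a\|(\partial_aG)^\top Ge_k\|^2\le\lambda_k .\tag{18}$$

Fix an integer $p\ge2$ and $0<\epsilon\le1$. For pairs with $\lambda_l\le\epsilon\lambda_k$, inequality (17) gives
$$\sum_{\lambda_l\le\epsilon\lambda_k}\lambda_k^{p-2}S_{kl}\le\frac{2\epsilon}t\operatorname{tr}K_t^p+4\operatorname{tr}K_t^{p-1}.$$
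For pairs with $\epsilon\lambda_k<\lambda_l\le\lambda_k$, we have $\lambda_k^{p-2}\le\epsilon^{2-p}\lambda_l^{p-2}$. So (18) gives
$$\sum_{\epsilon\lambda_k<\lambda_l\le\lambda_k}\lambda_k^{p-2}S_{kl}\le(2+2\epsilon^{2-p})\operatorname{tr}K_t^{p-1}.$$

*Step 4: Interpolation.* Let $m_p(t)=\mathbb E\operatorname{tr}\big[K_t(\sqrt{1-t}\,\xi)^p\big]$. Then $m_p(0)=\mathbb E\operatorname{tr}K^p$ and $m_p(1)\le2d$. The heat equation gives
$$-m_p'(t)=\frac p2\,\mathbb E\sum_{k,l}\sum_{r=0}^{p-2}\lambda_k^r\lambda_l^{p-2-r}S_{kl}\le p^2\,\mathbb E\sum_{\lambda_l\le\lambda_k}\lambda_k^{p-2}S_{kl}.$$
In particular, each $m_p$ is nonincreasing, while $m_1$ is constant. By Step 3,
$$-m_p'(t)\le\frac{2p^2\epsilon}t\,m_p(t)+8p^2\epsilon^{2-p}\,m_{p-1}(0).$$
Choose $\epsilon=t^{1/p}/(2p^3)$. The two coefficients then have integrals $1$ and $2(2p^3)^{p-1}$ over $(0,1)$. By Grönwall's inequality,
$$m_p(0)\le e\big(2d+2(2p^3)^{p-1}m_{p-1}(0)\big).$$

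Write $m_p(0)=d\,x^p$. Since $K$ has rank at most $d$, Hölder's inequality gives $m_{p-1}(0)\le d\,x^{p-1}$. Hence $x\le4e(2p^3)^{p-1}\le(2p^3)^p$, and
$$\mathbb E\|K\|\le m_p(0)^{1/p}\le d^{1/p}(2p^3)^p .$$
Minimizing over $p$ completes the proof. ∎

**Lemma 5 (Learned control variates).** *Let $(v_1,\dots,v_N)$ be a regular family in $\mathbb R^d$ with $\mathbb E\|v_i\|^2\le a^2$, and let $1\le\lambda\le a^2\le d$. Take $R=\lceil CA_d^2\iota\rceil$ further independent copies $(v_i^{(1)})_i,\dots,(v_i^{(R)})_i$ of the family. Independently, draw $b=\lceil C\iota^2a^2/\lambda\rceil$ uniform indices $i_1,\dots,i_b$ with replacement. Define*
$$\varphi_i=R^{-1/2}\big(v_i^{(1)},\dots,v_i^{(R)}\big)\in\mathbb R^{dR},\qquad \Psi=[\varphi_{i_1},\dots,\varphi_{i_b}],$$
$$c_i=\arg\min_{c\in\mathbb R^b}\ \|\varphi_i-\Psi c\|^2+\lambda b\|c\|^2 .$$
*With probability at least $1-\delta$, the residuals $r_i=v_i-\sum_t(c_i)_tv_{i_t}$ satisfy*
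$$\max_i\|r_i\|^2\le CA_d\iota^2a^2,\qquad \frac1N\sum_ir_ir_i^\top\preceq CA_d\iota\lambda I .$$

*Proof.* We use one tail bound twice. Let $Y_1,\dots,Y_k$ be i.i.d. positive semidefinite $D\times D$ matrices with $\mathbb EY_1=I$ and $\mathbb EY_1^2\preceq vI$. Then
$$\mathbb P\Big(\tfrac1k\textstyle\sum_tY_t\not\succeq\tfrac12I\Big)\le De^{-k/(8v)}.\tag{19}$$
Indeed, the matrix Laplace transform inequality [27, Theorem 3.6] bounds the left side by $e^{\vartheta k/2}\operatorname{tr}\exp(k\log\mathbb Ee^{-\vartheta Y_1})$ for every $\vartheta>0$. Now use $\mathbb Ee^{-\vartheta Y_1}\preceq(1-\vartheta+\vartheta^2v/2)I$ and take $\vartheta=1/(2v)$.

Each of the following three events has probability at least $1-\delta/3$.

*Norms.* By Gaussian concentration, $\|v_i\|^2\le C\iota a^2$ and $\|\varphi_i\|^2\le C\iota a^2$ for all $i$.

*Landmarks.* Put $\Sigma=\frac1N\sum_i\varphi_i\varphi_i^\top$ and $\Sigma_b=\Psi\Psi^\top/b$. The event is that the bounds on $\|\varphi_i\|$ imply
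$$\Sigma\preceq2(\Sigma_b+\lambda I).\tag{20}$$
To bound its probability, condition on the $\varphi_i$. Apply (19) to
$$Y_t=(\Sigma+\lambda I)^{-1/2}(\varphi_{i_t}\varphi_{i_t}^\top+\lambda I)(\Sigma+\lambda I)^{-1/2},$$
with $v=1+C\iota a^2/\lambda$.

*Transfer.* Condition on the indices $i_t$. Let $G$ have the $N+b$ columns $v_i/\sqrt{2N}$ and $v_{i_t}/\sqrt{2b}$. Put $K=G^\top G$ and $\Gamma=\mathbb EK$. Let $\hat\Gamma$ be the average of the corresponding Gram matrices of the $R$ copies.

By Lemma 4, the matrix $Y=(\Gamma+I)^{-1/2}(K+I)(\Gamma+I)^{-1/2}$ satisfies $\mathbb E\|Y\|^2\le CA_d^2$. So (19) gives $\Gamma+I\preceq2(\hat\Gamma+I)$ with probability at least $1-\delta/6$. Lemma 4 also gives $K\preceq CA_d\iota(\Gamma+I)$ with that probability. Combining the two, for all $\alpha\in\mathbb R^N$ and $\beta\in\mathbb R^b$ simultaneously,
$$\Big\|\sum_i\alpha_iv_i-\sum_t\beta_tv_{i_t}\Big\|^2\le CA_d\iota\Big(\Big\|\sum_i\alpha_i\varphi_i-\Psi\beta\Big\|^2+N\|\alpha\|^2+b\|\beta\|^2\Big).\tag{21}$$

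Suppose that all three events hold. For a target $\varphi$, the ridge minimizer is linear in $\varphi$, and the minimum value is $\lambda\varphi^\top(\Sigma_b+\lambda I)^{-1}\varphi$.

Take any $\alpha$ with $N\|\alpha\|^2=1$. Put $\varphi=\sum_i\alpha_i\varphi_i$ and $\beta=\sum_i\alpha_ic_i$. Then $\varphi\varphi^\top\preceq\Sigma$, so (20) gives
$$\|\varphi-\Psi\beta\|^2+\lambda b\|\beta\|^2\le2\lambda .$$
By (21) and $\lambda\ge1$, we get $\|\sum_i\alpha_ir_i\|^2\le CA_d\iota\lambda$. This is the second claim.

For the first claim, ridge regression satisfies $\|\Psi c_i\|\le\|\varphi_i\|$ and $\lambda b\|c_i\|^2\le\|\varphi_i\|^2$. Apply (21) with $\alpha=0$ and $\beta=c_i$ to get $\|v_i-r_i\|^2\le CA_d\iota^2a^2$. Adding the bound on $\|v_i\|$ finishes the proof. ∎

## Appendix C. Proof of Corollaries 1 and 2

All logarithmic factors are $d^{o(1)}$, and the dimension condition of Theorem 2 holds for large $d$.

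For Corollary 1, first let $N\ge\kappa^2d$. Then $\kappa\sqrt{Nd}\le N$ and $\Lambda\le2N$. If instead $N\ge\Lambda$ and $M\ge\sqrt N$, then $\kappa\sqrt{Nd}\le M\Lambda$. In either case, Theorems 1 and 2 match up to a factor $d^{o(1)}$.

For Corollary 2, Theorem 2 gives the lower bound. Since $M\ge N$, Theorem 1 gives $Q^*\le Md^{1/2+o(1)}$.

It remains to show $Q^*\le MNd^{o(1)}$. We use [10, Theorem 1], which applies to $C^2$ potentials that are $\kappa$-smooth and have log-Sobolev constant one. For every fixed $\nu>0$, it produces a sample with total variation error $\varepsilon'$ from
$$C_\nu\kappa\big(d+\kappa+1/\varepsilon'+\|\nabla f(0)\|^2/\kappa\big)^\nu$$
full gradients. Assumption 4 implies $\|\nabla f(0)\|^2/\kappa\le2d$. Run this sampler $M$ times independently with $\varepsilon'=\varepsilon/(2M)$. Each full gradient costs $N$ queries and $\nu$ is arbitrary, so $Q^*\le MNd^{o(1)}$. ∎
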